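# The Exact Budget for a Worst-Case Guarantee in Selecting Top-$m$ Context-Dependent Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen, Huang and Peng derived the optimal static large deviations rate $z^*$ for selecting the top-$m$ designs in each of $q$ contexts. An oracle using their sampling ratios reaches any fixed worst-case probability of correct selection $p$ with $O(1/z^*)$ replications, whatever $q$ is. We determine how close a sequential policy can come to this. For normal replications with a known common variance in each context, the minimax budget is $(\Lambda(p)+o(1))\,\mathrm{Ent}/z^*$ as $\mathrm{Ent}\to\infty$. Here $\mathrm{Ent}$ is the entropy of the optimal context ratios grouped by order of magnitude. The constant $\Lambda(p)$ is an explicit piecewise linear function, equal to $2p-1$ for $p\ge0.844$. The lower bound holds for all policies, and a policy that is not told the difficulties attains it. In the worst case, $\mathrm{Ent}\sim\log\log q$.

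**Note to Practitioners.** A simulation budget for many contexts might be planned by adding up what each context would need if its difficulty were known. This sum omits the cost of finding out which contexts are hard. That cost depends on how many orders of magnitude the difficulties are spread over, and it grows very slowly with the number of contexts. The policy given here establishes the exact limit. Its parameters are not tuned for small problems.

## I. Introduction

Context-dependent ranking and selection (R&S) divides $T$ simulation replications among $k$ designs in each of $q$ contexts. Zhang, Chen, Huang and Peng [1] study the selection of the top-$m$ designs in every context. Their criterion is the worst-case probability of correct selection ($\mathrm{PCS}_W$), the smallest of the $q$ success probabilities. They find the static ratios that maximize the decay rate of $\mathrm{PFS}_W=1-\mathrm{PCS}_W$, and they assess their sequential policy, AOAmc, against these ratios.

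If $z^*$ is the optimal rate, the static allocation satisfies, up to rounding,
$$\mathrm{PFS}_W\le m(k-m)e^{-Tz^*}.\tag{1}$$
This bound holds at every budget and does not involve $q$. The results for AOAmc concern only the limit $T\to\infty$ on a fixed instance. We ask how far they can be improved toward a guarantee like (1), by any policy. There are three contributions.

- We prove that no policy has a guarantee like (1). The least budget that ensures $\mathrm{PCS}_W\ge p$ exceeds $1/z^*$ by an entropy factor, which can be as large as $\log\log q$. We find the leading constant for every $k$, $m$ and $p$.
- We give a policy that attains this constant without knowing the difficulties of the contexts.
- We show that AOAmc can be arbitrarily far from the optimal budget, even with two designs and equally difficult contexts.

### A. Related Literature

Rate-optimal static allocation goes back to Glynn and Juneja [2]. It was extended to contexts in [3] and to contextual top-$m$ selection in [1], [4]. Several papers show that adaptive policies cannot always match the static exponent [5]–[7], or that tracking the optimal ratios can destroy exponential decay [8], [9]. These works treat a single context. The obstruction found here arises at a fixed confidence level, comes from the number of contexts, and is present already for $k=2$.

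For $k=2$ the problem is a thresholding bandit, and AOAmc chooses contexts as the APT rule [10] chooses arms. The error bounds in [10], [11] have prefactors that grow with the number of arms and with $T$, so they do not determine the budget at a fixed confidence level.

The closest work concerns *gap entropy* in fixed-confidence best-arm identification. Chen and Li [12] introduced it, and Chen, Li and Qiao [13] proved partial bounds. Aronow, Kallus and Lopatto [14] and Yao, Zhao and Zhou [15] recently showed that it characterizes the instance-wise sample complexity up to constant factors. Our entropy is their notion with contexts in place of arms. Their lower bounds apply to algorithms that are reliable on all instances, which a fixed-budget policy cannot be, and they do not identify a leading constant.

We borrow four ideas:

- comparing stopping times at many scales under one tied instance [13]–[16];
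- the change of measure of Lai and Robbins [17];
- spending error probability in proportion to sampling effort [13]–[15];
- following a cheap guess by a targeted verification [18].

What is new is the exact trade-off between budget and $\mathrm{PCS}_W$, the nested ties that force it, and the randomized verification that attains it.

Section II sets up the problem, and Section III gives the policy. Section IV proves the lower bound. Section V gives examples, and Section VI concludes.

## II. Problem Formulation

Fix $1\le m<k$. Replications of design $i$ in context $\ell$ are independent $N(y_{i\ell},\sigma_\ell^2)$ variables with $\sigma_\ell$ known. By rescaling, we take $\sigma_\ell=1$. In each context the mean vector $y_\ell\in\mathbb R^k$ has a positive gap $\Delta(y_\ell)$ between its $m$-th and $(m+1)$-th largest entries.

A policy takes at most $T$ replications sequentially, may randomize, and selects $m$ designs in each context. As in [1, Sec. IV], the means are fixed, and
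$$\mathrm{PFS}_W=\max_\ell\Pr\{\text{the selection in context $\ell$ is wrong}\}.$$

Define the *difficulty* of a mean vector by
$$D(y)=\min\Big\{\sum_i n_i:\ n_i>0,\ (y_i-y_j)^2\ge \frac2{n_i}+\frac2{n_j}\ \text{ for all top $i$ and non-top $j$}\Big\}.$$
By homogeneity, $1/D(y)$ is the optimal static rate for that context alone. Corollary 2 of [1] then reads $1/z^*=\sum_\ell D(y_\ell)$, with optimal context ratios $r_\ell^*=z^*D(y_\ell)$.

Consider the $a\ge1$ lowest top designs together with the $b\ge1$ highest non-top designs. We say that this set has *type* $(a,b)$, and we put
$$h(a,b)=(\sqrt a+\sqrt b)^2/4.$$

**Lemma 1.** If the means in a set of type $(a,b)$ have range $R$, then $8h(a,b)/R^2\le D(y)\le4k/\Delta(y)^2$. In particular, $D(y)\ge8/\Delta(y)^2$.

*Proof.* The choice $n_i=4/\Delta(y)^2$ is feasible. For any feasible $n$, let $u$ and $v$ be the largest values of $1/n_i$ among the $a$ top and the $b$ non-top designs of the set. Then $u+v\le R^2/2$, and $\sum_in_i\ge a/u+b/v\ge(\sqrt a+\sqrt b)^2/(u+v)$. ∎

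A *profile* is a vector $\mathbf H=(H_1\ge\dots\ge H_q\ge1)$, with total $H=\sum_\ell H_\ell$. Let $\Theta(\mathbf H)$ be the class of instances whose difficulties, sorted in decreasing order, are entrywise at most $\mathbf H$. Its hardest members have $1/z^*=H$. Put context $\ell$ in bin $s_\ell=\lfloor\log_2H_\ell\rfloor$, and define
$$w_s=\sum_{\ell:s_\ell=s}\frac{H_\ell}{H},\qquad I_\ell=\log\frac1{w_{s_\ell}},\qquad \mathrm{Ent}=\sum_sw_s\log\frac1{w_s}.$$
Then
$$H\cdot\mathrm{Ent}=\sum_\ell H_\ell I_\ell,\tag{2}$$
and each bin, hence each context, contributes at most $H/e$ to this sum.

A *path* is a sequence of types $(a_i,b_i)$, $i=1,\dots,k-1$, that goes from $(1,1)$ to $(m,k-m)$ by unit steps in one coordinate. Along a path, write
$$h_i=h(a_i,b_i),\qquad C_i=\binom{i+1}{a_i},\qquad C_0=1,\qquad \gamma_i=\frac1{C_{i-1}}-\frac1{C_i}.$$
Both $h_i$ and $C_i$ increase strictly with $i$. The optimal trade-off will be
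$$F(\lambda)=\max_{\text{paths}}\ \sum_{i=1}^{k-1}\gamma_i\,(1-\lambda h_i)_+ .\tag{3}$$
This function is continuous. It decreases strictly from $F(0)=1-1/\binom km$ to $F(1)=0$, and it vanishes for $\lambda\ge1$.

We use one standard fact repeatedly. Suppose a sequential procedure is applied to a single context, and an event $V$ is determined by its internal randomness and its first $t$ replications. The chain rule for relative entropy and Pinsker's inequality give
$$|\Pr{}_y(V)-\Pr{}_{y'}(V)|\le\tfrac12\sqrt t\,\|y-y'\|_\infty.\tag{4}$$

## III. Screening and Confirmation Sampling Policy

The policy screens every unresolved context at finer and finer resolutions. A hard context is screened many times, so noise will eventually produce a false separation. Confirming an apparent separation prevents this error, and confirmations consume almost all of the budget.

A confirmation needs only the two extreme designs of the cluster near the boundary. For a cluster of type $(a,b)$, Lemma 1 makes this at least $h(a,b)$ times cheaper than resolving the whole context at the same confidence. The policy therefore confirms with probability $\min\{1,\mu h(a,b)\}$.

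**Algorithm 1.** The inputs are $T$, a number $\mu>0$, and a large constant $c$. Put $\eta=c^{-1/8}$.

**INITIALIZE:** Draw independent uniform variables $U_1,\dots,U_q$ on $(0,1)$. All contexts are active.

**LOOP** over stages $s=0,1,\dots$. Let $A_s$ be the number of active contexts, and put
$$d_s=2^{-s/2},\qquad c_s=c+\log_+\frac{T}{2^sA_s},\qquad n_s=\lceil2^s\sqrt{c_s}\,\rceil.$$
Treat each active context $\ell$ as follows, always with fresh replications.

1. **SCREEN:** Take $n_s$ replications of each design, and sort the sample means as $\bar Y_{(1)}\ge\dots\ge\bar Y_{(k)}$. If $\bar Y_{(m)}-\bar Y_{(m+1)}<d_s$, leave the context active and skip the next two steps. Otherwise an *alarm* occurs.
2. **CLUSTER:** The cluster consists of the designs with sample means in $[\bar Y_{(m+1)}-c_sd_s,\ \bar Y_{(m)}+c_sd_s]$. Let $(a,b)$ be its type in the sample ordering, and let $R\ge d_s$ be the range of its sample means.
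3. **CONFIRM:** If $U_\ell>\mu h(a,b)$, retire the context. Otherwise take $\lceil4c_s/((1-2\eta)^2R^2)\rceil$ replications of each of the highest and lowest designs of the cluster. Retire the context if the new sample mean of the former exceeds that of the latter by at least $(1-\eta)R$.

A retired context selects the top $m$ designs of its last screening.

**STOP** when no context is active or the budget runs out. Any active context then selects arbitrarily.

**Theorem 1.** For all $\lambda,\varepsilon>0$ there are $\mu$, $c$ and $E_0$, depending only on $k,m,\lambda,\varepsilon$, with the following property. For every $q$, every profile, and every $T\ge\lambda H\max\{\mathrm{Ent},E_0\}$, Algorithm 1 has $\mathrm{PFS}_W\le F(\lambda)+\varepsilon$ on every instance in $\Theta(\mathbf H)$.

**Remark 1.** The proof is in Appendix I. The profile is not an input: the policy adapts to it through the counts $A_s$. Each stage consists of two parallel batches, and at most $1+\log_2T$ stages are completed.

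## IV. Asymptotic Optimality

We now show that no policy improves on Theorem 1. The first step concerns a single context. If a procedure keeps sampling for a long time at a vector $\nu$, it must pay the entropy cost at vectors near $\nu$.

**Lemma 2.** Let a sequential procedure for one context take $\tau$ replications. Fix a profile, a set $J\subseteq\{1,\dots,q\}$, a vector $\nu\in\mathbb R^k$, and numbers $\eta\in(0,1)$, $\kappa\ge1$ and $t\ge\max_{\ell\in J}H_\ell$. If $\|y^\ell-\nu\|_\infty^2\le2\kappa/H_\ell$ for all $\ell\in J$, then
$$\sum_{\ell\in J}\mathbb E_{y^\ell}\tau\ \ge\ \frac{1-\eta}{\kappa}\big(\Pr{}_\nu\{\tau>t\}-\eta\big)_+\sum_{\ell\in J}H_\ell I_\ell-\frac{40H}{\eta^4}.$$

*Proof.* Put $x=\Pr_\nu\{\tau>t\}$ and $g_\ell=H_\ell/\kappa$. We may assume that $x>\eta$ and that every $I_\ell>0$. By (4), $\Pr_{y^\ell}\{\tau>\eta^2g_\ell\}\ge x-\eta$. With $V_\ell=\{\eta^2g_\ell<\tau\le(1-\eta)g_\ell I_\ell\}$, it follows that
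$$\mathbb E_{y^\ell}\tau\ge(1-\eta)g_\ell I_\ell\big(x-\eta-\Pr{}_{y^\ell}(V_\ell)\big).\tag{5}$$

Consider the log-likelihood ratio of $y^\ell$ against $\nu$ after $\min\{\tau,\lfloor(1-\eta)g_\ell I_\ell\rfloor\}$ replications. Under $y^\ell$, it is a drift of at most $(1-\eta)I_\ell$ plus a martingale of variance at most $2I_\ell$. By Chebyshev's inequality, it exceeds $(1-\eta/2)I_\ell$ with probability at most $8/(\eta^2I_\ell)$. Changing measure on the complementary event gives
$$g_\ell I_\ell\Pr{}_{y^\ell}(V_\ell)\le\frac{8H_\ell}{\eta^2}+\mathbb E_\nu\Big[\frac{H_\ell}{w_{s_\ell}}\,I_\ell e^{-\eta I_\ell/2}\,\mathbf 1_{V_\ell}\Big].\tag{6}$$

On $V_\ell$ we have
$$I_\ell e^{-\eta I_\ell/2}\le\frac8{\eta^2I_\ell}\le\frac8{\eta^2}\cdot\frac{g_\ell}\tau,\qquad \frac{g_\ell}\tau<\eta^{-2}.$$
Within one bin, the weights $H_\ell/w_{s_\ell}$ sum to at most $H$. For each value of $\tau>0$, the bracketed terms in (6) therefore sum over $\ell$ to at most
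$$\frac{8H}{\eta^2}\sum_{s:\,2^s/(\kappa\tau)<\eta^{-2}}\frac{2^{s+1}}{\kappa\tau}\le\frac{32H}{\eta^4}.$$
So the left side of (6) sums to at most $40H/\eta^4$. Summing (5) completes the proof. ∎

**Theorem 2.** For all $\lambda,\varepsilon>0$ there is $E_0$, depending only on $k,m,\lambda,\varepsilon$, with the following property. Suppose a profile has $\mathrm{Ent}\ge E_0$ and $T\le\lambda H\cdot\mathrm{Ent}$. Then every policy, even one that knows the profile, has $\mathrm{PFS}_W\ge F(\lambda)-\varepsilon$ on some instance in $\Theta(\mathbf H)$.

*Proof.* We may assume $\lambda<1$. Take a maximizing path in (3), and let $n$ be the number of indices with $\lambda h_i<1$. Put $Z=\sum_{i\le n}\gamma_ih_i$, so that
$$F(\lambda)=\sum_{i\le n}\gamma_i-\lambda Z.$$
Fix a small $\eta>0$ and an integer $K\ge4/\eta$ with $\sum_{j>K}e^{-\eta^2j/2}\le\eta$. Constants in $O(\cdot)$ depend only on $k$, and those in $O_\eta(\cdot)$ also on $\eta$.

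*Step 1: Dividing the scales.* By (2), we can cut $1,\dots,q$ into consecutive groups $J_1,\dots,J_n$ with
$$\sum_{\ell\in J_i}H_\ell I_\ell\ge\frac{\gamma_ih_i}{Z}H\cdot\mathrm{Ent}-H.$$
The groups are nonempty when $\mathrm{Ent}$ is large. Let $M_i=\max_{\ell\in J_i}H_\ell$ and $M_{n+1}=1$, so that $M_{i+1}\le H_\ell\le M_i$ on $J_i$. Put $\beta_i=\sqrt{4k/M_i}$, which is nondecreasing in $i$. For $i\le n$, put
$$t_i=\eta^2M_i/k,\qquad J_i'=\{\ell\in J_i:\ \ell>K,\ KM_{i+1}\le H_\ell\le t_i\}.$$
Passing from $J_i$ to $J_i'$ removes at most $K$ indices and parts of $O_\eta(1)$ bins. Hence
$$\sum_{\ell\in J_i'}H_\ell I_\ell\ge\frac{\gamma_ih_i}{Z}H\cdot\mathrm{Ent}-O_\eta(H).\tag{7}$$

*Step 2: A hard context with nested near-ties.* Choose signs $\xi_1,\dots,\xi_k$ so that, for each $i\ge1$, exactly $a_i$ of the first $i+1$ are positive. Let $\nu_0$ have first coordinate $0$ and $(j+1)$-th coordinate $\xi_{j+1}\beta_{\min\{j,n+1\}}$ for $j\ge1$. Its top-$m$ set is $S=\{j:\xi_j=1\}$, and Lemma 1 gives $D(\nu_0)\le4k/\beta_1^2=H_1$.

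For $1\le i\le n$, obtain $\nu_i$ from $\nu_0$ by setting the first $i+1$ coordinates to zero. Since $\|\nu_i-\nu_0\|_\infty=\beta_i$, inequality (4) gives
$$|\Pr{}_{\nu_i}(V)-\Pr{}_{\nu_0}(V)|\le\eta\quad\text{if $V$ is determined by the first $t_i$ replications.}\tag{8}$$

*Step 3: Easier contexts that resemble it.* For $\ell\in J_i'$, put $\delta_\ell^2=2(1+\eta)h_i/H_\ell\le2k/H_\ell$. Obtain $y^\ell$ from $\nu_i$ by setting coordinate $j$ to $\xi_j\delta_\ell$ for $j\le i+1$. We claim that $D(y^\ell)\le H_\ell$.

Among the first $i+1$ designs, take
$$\frac1{n_j}=\frac{2\delta_\ell^2\sqrt{a_i}}{\sqrt{a_i}+\sqrt{b_i}}\ \text{ if }\xi_j=1,\qquad \frac1{n_j}=\frac{2\delta_\ell^2\sqrt{b_i}}{\sqrt{a_i}+\sqrt{b_i}}\ \text{ if }\xi_j=-1.$$
This satisfies their mutual constraints at total cost $2h_i/\delta_\ell^2=H_\ell/(1+\eta)$. Give each other design $n_j=4/\beta_{i+1}^2\le H_\ell/(kK)$. Every remaining constraint involves a gap of at least $\beta_{i+1}$, and it holds because $2\delta_\ell^2\le\beta_{i+1}^2/4$. The total cost is at most $H_\ell/(1+\eta)+H_\ell/K\le H_\ell$, as claimed.

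*Step 4: Reduction to one context.* Fix a vector $y^0$ with $D(y^0)\le1$. Define a distribution $\pi$ as follows. Choose each $y^\ell$, $\ell\in\bigcup_iJ_i'$, with probability $(1-\eta)/q$, and otherwise choose $y^0$. Then permute the coordinates uniformly at random.

A given policy induces a procedure for one context with unknown means $y$. Permute its designs uniformly and place it in a uniformly random position. Fill the other $q-1$ positions with independent draws from $\pi$, whose replications are simulated internally. Run the policy and undo the permutation. Let $\tau$ be the number of replications taken from the real context, and let $\widehat S$ be the selection there.

If $y\sim\pi$, the $q$ contexts are independent of the chosen position, so $\mathbb E\tau\le T/q$. Thus
$$(1-\eta)\sum_{i\le n}\sum_{\ell\in J_i'}\mathbb E_{y^\ell}\tau\le T.\tag{9}$$

Now take $y=\nu_0$. Give label $1$ to the real context, label $\ell$ to each copy of $y^\ell$, and label $q$ to each copy of $y^0$. A context with label $j$ has difficulty at most $H_j$. The instance therefore lies in $\Theta(\mathbf H)$ if, for every $j<q$, at most $j$ labels are at most $j$.

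This condition always holds for $j\le K$. For $j>K$, it fails only if a binomial variable of mean at most $(1-\eta)j$ reaches $j$. By the Chernoff bound, this has probability at most $e^{-\eta^2j/2}$. If $P$ denotes the supremum of the policy's $\mathrm{PFS}_W$ over $\Theta(\mathbf H)$, we conclude that
$$\Pr{}_{\nu_0}\{\widehat S\ne S\}\le P+\eta.\tag{10}$$

*Step 5: Comparing error with cost.* Put $t_{n+1}=-1$, $x_i=\Pr_{\nu_0}\{\tau>t_i\}$, and $V_i=\{t_{i+1}<\tau\le t_i\}$. Under $\nu_i$, the law of $(\tau,\widehat S)$ is invariant under permutations of the first $i+1$ designs. The orbit of $S$ under these permutations has $C_i$ members, so
$$\Pr{}_{\nu_i}(V_i,\ \widehat S\ne S)\ge(1-1/C_i)\Pr{}_{\nu_i}(V_i).$$
Using (8), (10) and $1-1/C_i=\sum_{j\le i}\gamma_j$, we obtain
$$P\ge\sum_{i\le n}\Big(1-\frac1{C_i}\Big)(x_{i+1}-x_i)-O(\eta)=\sum_{i\le n}\gamma_i(1-x_i)-O(\eta).\tag{11}$$

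Apply Lemma 2 to each $J_i'$, with $\nu=\nu_i$, $\kappa=(1+\eta)h_i$ and $t=t_i$. Together with (7)–(9), this gives
$$\lambda\ge\frac{(1-\eta)^2}{(1+\eta)Z}\sum_{i\le n}\gamma_i(x_i-2\eta)_+-O_\eta(1/\mathrm{Ent}).$$
Hence $\sum_{i\le n}\gamma_ix_i\le\lambda Z+O(\eta)+O_\eta(1/\mathrm{Ent})$. Substituting into (11) yields
$$P\ge F(\lambda)-O(\eta)-O_\eta(1/\mathrm{Ent}).$$
Choose $\eta$ small and then $E_0$ large. ∎

**Corollary 1.** Fix $1/\binom km<p<1$. Let $T^*(\mathbf H,p)$ be the least budget with which some policy has $\mathrm{PCS}_W\ge p$ throughout $\Theta(\mathbf H)$. Uniformly over $q$ and over profiles, as $\mathrm{Ent}\to\infty$,
$$T^*(\mathbf H,p)=(\Lambda(p)+o(1))\,H\cdot\mathrm{Ent},\qquad \Lambda(p)=\max_{\text{paths}}\ \max_{1\le n<k}\ \frac{p-1/C_n}{\sum_{i\le n}\gamma_ih_i}.\tag{12}$$

*Proof.* Since $h_i$ increases, the sum in (3) is the largest of the partial sums $\sum_{i\le n}\gamma_i(1-\lambda h_i)$, $n\ge0$. So $\Lambda(p)$ is the unique solution of $F(\lambda)=1-p$. Apply Theorem 1 for $\lambda>\Lambda(p)$ and Theorem 2 for $\lambda<\Lambda(p)$. ∎

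**Corollary 2.** Fix $\lambda>0$, and let the budgets $T_q$ satisfy $T_q/(q\log\log q)\to\infty$. Then
$$\lim_{q\to\infty}\ \inf_{\text{policies}}\ \sup_{\text{instances}:\ T_qz^*\ge\lambda\log\log q}\mathrm{PFS}_W=F(\lambda).$$

**Remark 2.** Corollary 2 is proved in Appendix II. On the same instances, the static oracle has $\mathrm{PFS}_W\le(\log q)^{-\lambda+o(1)}\to0$ for every $\lambda>0$. A policy can guarantee vanishing error if and only if $\lambda\ge1$. Letting $\lambda\downarrow0$ shows that no fixed lower bound on $Tz^*$ guarantees more than blind guessing uniformly in $q$.

## V. Examples

*Example 1: values of the constant.* For $m=1$ there is only one path, and
$$F(\lambda)=\sum_{i=1}^{k-1}\frac1{i(i+1)}\Big(1-\frac{\lambda(1+\sqrt i)^2}4\Big)_+.$$
For any $k\ge3$, every path has $h_2=(1+\sqrt2)^2/4$. So only the first term of (3) survives when $\lambda\ge0.687$, and $\Lambda(p)=2p-1$ for all $k$, $m$ and $p\ge0.844$. At lower confidence levels, near-ties among three or more designs raise the cost. The following values of $\Lambda(p)$ are computed from (12).

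| $(k,m)$ | $p=0.6$ | $p=0.7$ | $p=0.8$ | $p=0.9$ |
|---|---|---|---|---|
| $(2,1)$ | 0.200 | 0.400 | 0.600 | 0.800 |
| $(3,1)$ | 0.359 | 0.494 | 0.628 | 0.800 |
| $(4,1)$ | 0.390 | 0.501 | 0.628 | 0.800 |
| $(4,2)$ | 0.403 | 0.496 | 0.628 | 0.800 |

*Example 2: AOAmc with equally difficult contexts.* Take $k=2$, an uninformative prior, and a fixed initial sample size $n_0$. By [1, Corollary 1], AOAmc samples the context with the smallest index
$$\frac{(\bar Y_1-\bar Y_2)^2}{1/n_1+1/n_2},$$
where $n_1,n_2$ are the sample sizes in that context. A less-sampled design always maximizes the look-ahead value. We break ties so that the two designs alternate. The design with the larger sample mean is selected at the end.

**Proposition 1.** Fix $q\ge2$ and any $B>0$. Let every context have gap $\Delta$, and let $T=\lceil B/z^*\rceil$. Then AOAmc satisfies
$$\liminf_{\Delta\to0}\mathrm{PFS}_W\ge\tfrac12(1-1/q).$$

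**Remark 3.** The proof is in Appendix III. These instances have $\mathrm{Ent}=0$. By Theorem 1 with $\lambda=1$, Algorithm 1 achieves $\mathrm{PFS}_W\le\varepsilon$ on them once $B$ exceeds a constant depending only on $\varepsilon$.

## VI. Conclusion

We have determined, including the leading constant, the budget needed to guarantee a given $\mathrm{PCS}_W$ when context difficulties are widely spread. The static rate of [1] gives the correct unit, $1/z^*$. The number of units required is $(\Lambda(p)+o(1))\,\mathrm{Ent}$.

The lower bound also applies to any larger model that contains the equal-variance instances. The matching upper bound is proved for fixed $k$ and $p$, with known variances that are equal within each context. The exact curve for unequal variances, and the regime in which $\log(1/(1-p))$ is comparable to $\mathrm{Ent}$, are not settled here.

## Appendix I: Proof of Theorem 1

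Choose $\mu\in(0,\lambda)$ with $F(\mu)\le F(\lambda)+\varepsilon/2$. Relabel the contexts so that $D(y_\ell)\le H_\ell$. We write $o_c(1)$ for quantities that depend only on $k$ and $c$ and tend to zero as $c\to\infty$. Throughout, $c$ is large.

Run Algorithm 1 without the budget cutoff, and let $W$ be its total number of replications. The two runs agree when $W\le T$. We bound first the error on this event and then $\Pr\{W>T\}$.

When one context is under discussion, order its means as $y_1\ge\dots\ge y_k$, and write $\Delta=y_m-y_{m+1}$ and $\rho_i=|y_i-y_m|$. Let $\mathcal F_s$ be generated by all the $U_\ell$ and the stages before $s$.

### A. Probability of a wrong retirement

Fix a context $\ell$. The sets $\{i:\rho_i<r\}$ that contain $m+1$ are nested, so their types lie on one path. For this path put
$$f=\sum_i\gamma_i\mathbf 1\{U_\ell>\mu h_i\}.$$
Then $\mathbb Ef\le F(\mu)$, and $f\ge1-1/C_i$ whenever $U_\ell>\mu h_i$.

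Suppose the context is active at stage $s$. Let $p_s$ and $p_s'$ be the probabilities, given $\mathcal F_s$, that it retires at this stage and that it retires wrongly. For $\rho_i>0$, put $u_{is}=\max\{\rho_i/d_s,\ d_s/\rho_i\}$. We claim that
$$p_s'\le fp_s+2e^{-c_s}+O(1)\sum_{i:\rho_i>0}\max\{c,u_{is}\}^{-3/4},\tag{13}$$
where the constant depends only on $k$.

*Case 1: some $\rho_i$ lies in $[d_s/c_s,\ 4c_sd_s]$.* A wrong retirement requires a screening error of at least $d_s/2$. This has probability at most $2ke^{-\sqrt{c_s}/8}=O(c_s^{-3/4})$. Since $\max\{c,u_{is}\}\le4c_s$, (13) follows.

Outside Case 1, let $Q=\{i:\rho_i<d_s/c_s\}$. Every design outside $Q$ has $\rho_i>4c_sd_s$. Let $V$ be the event that
$$|\bar Y_i-y_m|\le c_sd_s/2\ \text{ for } i\in Q,\qquad |\bar Y_i-y_i|\le c_sd_s/2\ \text{ for } i\notin Q.$$
It holds if all screening errors are at most $c_sd_s/4$. So its complement has conditional probability at most $2ke^{-c_s^{5/2}/32}\le e^{-c_s}$.

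*Case 2: $m+1\notin Q$.* On $V$ the sample top-$m$ set is correct, so $p_s'\le e^{-c_s}$.

*Case 3: $m+1\in Q$.* Let $(a,b)$ be the type of $Q$. On $V$, any alarm has cluster $Q$, with sample type $(a,b)$.

Suppose $U_\ell\le\mu h(a,b)$. The two designs being confirmed differ in mean by at most $2d_s/c_s\le\eta R$. The confirmation passes only if its noise is at least $(1-2\eta)R$, which has probability at most $e^{-c_s}$. Thus $p_s'\le2e^{-c_s}$.

Suppose instead that $U_\ell>\mu h(a,b)$. On $V$, every alarm retires the context. Replace all the means in $Q$ by $y_m$. By Pinsker's inequality, this changes the law of the screening, in total variation, by at most
$$\tfrac12\sqrt{n_s}\sum_{i\in Q}\rho_i\le\sum_{i\in Q:\rho_i>0}u_{is}^{-3/4}.$$
Here we used $n_s\le2^{s+1}\sqrt{c_s}$ and $u_{is}>c_s\ge c$.

The event that $V$ holds and an alarm occurs is invariant under permutations of $Q$. Given this event, under the modified law, the selection is uniform over $\binom{a+b}a$ sets, one of which is correct. Since $1-1/\binom{a+b}a\le f$, returning to the true law proves (13).

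Let $\chi_s$ be the indicator that $\ell$ is active at stage $s$ and $\sum_{r\le s}2^rA_r\le T$. It is $\mathcal F_s$-measurable. On $\{W\le T\}$, it equals one at every stage where $\ell$ is active. We have three bounds:

- $\mathbb E\sum_s\chi_sfp_s\le\mathbb Ef$, because the context retires at most once.
- $\sum_s\chi_se^{-c_s}=e^{-c}\sum_s\chi_s2^sA_s/T\le e^{-c}$.
- $\sum_s\max\{c,u_{is}\}^{-3/4}\le c^{-1/2}\sum_su_{is}^{-1/4}=O(c^{-1/2})$, because $d_s$ is geometric.

Multiplying (13) by $\chi_s$, summing, and taking expectations gives
$$\Pr\{\text{context $\ell$ is wrong},\ W\le T\}\le F(\mu)+o_c(1).\tag{14}$$

### B. Probability of exceeding the budget

Put $B=T/H\ge\lambda\max\{\mathrm{Ent},E_0\}$, and take $E_0$ large enough that $B\ge1$. An active context uses at most $c_sG_{\ell s}$ replications in stage $s$, where
$$G_{\ell s}=\frac{3k\,2^s}{\sqrt c}+\frac{8\cdot\mathbf 1\{\text{a confirmation is run}\}}{(1-2\eta)^2R^2}\le9\cdot2^s.$$
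Set $G_{\ell s}=0$ for inactive contexts.

We first remove the randomness in $c_s$. Let $v_s=\frac13\sum_rw_r2^{-|s-r|}$. Then $\sum_sv_s\le1$ and $\log(1/v_s)\le\log3+I_\ell+|s-s_\ell|$ for every $\ell$. Since $\log_+(xy)\le\log_+x+\log_+y$ and $\log_+x\le x$,
$$c_s\le c+\log B+\log\frac1{v_s}+\frac{Hv_s}{2^sA_s}.$$
With $L_\ell=I_\ell+c+\log(3B)$, it follows that
$$W\le9H+\sum_\ell\sum_sG_{\ell s}\big(L_\ell+|s-s_\ell|\big).\tag{15}$$

Call a stage *accurate* for a context if all its screening errors are at most $\eta d_s/4$ and its confirmation, if one is run, passes. When the screening errors are this small, the two designs being confirmed differ in mean by at least $(1-\eta/2)R$. Given $\mathcal F_s$, a stage is therefore inaccurate with probability at most
$$\alpha=2ke^{-\eta^2\sqrt c/32}+e^{-\eta^2c/4}=o_c(1).$$

For $s\ge s_\ell$, Lemma 1 gives $\Delta\ge2d_s$, so an accurate stage retires the context. It is thus active at stage $s$ with probability at most $\alpha^{(s-s_\ell)_+}$. For $\alpha\le1/8$,
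$$\mathbb E\sum_s\mathbf 1\{\ell\text{ is active at stage }s\}\,2^s(1+|s-s_\ell|)\le5H_\ell.\tag{16}$$
The terms of (15) containing $|s-s_\ell|$ therefore have total expectation at most $45H$. Also by (16), the following parts of $\sum_sG_{\ell s}$ have total expectation $o_c(1)H_\ell$:

- the screening terms;
- confirmations in inaccurate stages;
- confirmations with $R\ge c^{1/4}d_s$.

What remains is at most one confirmation, made in an accurate stage with $R<c^{1/4}d_s$. In that stage the sample top-$m$ set is correct, and $d_s/2\le\Delta\le2c^{1/4}d_s$. Members of the cluster have $\rho_i\le2c^{1/4}d_s\le\sqrt c\,\Delta$. Nonmembers have $\rho_i>(c-1)d_s>\sqrt c\,\Delta$.

The cluster is therefore the nonrandom set $\{i:\rho_i\le\sqrt c\,\Delta\}$. Let $h_\ell^*$ be the value of $h$ at its type. Its true means have range at most $(1+\eta)R$, so Lemma 1 gives $8/R^2\le(1+\eta)^2H_\ell/h_\ell^*$. This confirmation is run only if $U_\ell\le\mu h_\ell^*$.

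Put $\bar L=\sum_\ell H_\ell L_\ell/H=\mathrm{Ent}+c+\log(3B)$. We have shown that
$$W\le(1+o_c(1))X+W',\qquad X=\sum_\ell\frac{H_\ell L_\ell}{h_\ell^*}\mathbf 1\{U_\ell\le\mu h_\ell^*\},$$
where $W'\ge0$ and $\mathbb EW'\le o_c(1)H\bar L+54H$.

Let $\zeta=(1+c+\log(3B))/B$. For fixed $c$, it tends to zero uniformly as $E_0\to\infty$. We have $H\bar L/T\le1/\lambda+\zeta$. The terms of $X$ are independent, and each is at most $\zeta T$ because $H_\ell I_\ell\le H$. Hence
$$\frac{\mathbb EX}T\le\frac\mu\lambda+\mu\zeta,\qquad \frac{\operatorname{Var}X}{T^2}\le\zeta\,\frac{\mathbb EX}T,\qquad \frac{\mathbb EW'}T\le o_c(1)\Big(\frac1\lambda+\zeta\Big)+54\zeta.$$

Since $\mu<\lambda$, Chebyshev's inequality for $X$ and Markov's inequality for $W'$ give $\Pr\{W>T\}\le\varepsilon/4$, provided we choose first $c$ and then $E_0$ large. We also take $c$ large enough that the $o_c(1)$ term in (14) is at most $\varepsilon/4$. Adding the two bounds proves the theorem. ∎

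## Appendix II: Proof of Corollary 2

Put $\bar H=T_q/(\lambda\log\log q)$, so that $\bar H/q\to\infty$. The instances in question are those with $\sum_\ell D(y_\ell)\le\bar H$.

In any profile, the entries above $H_1/q^2$ occupy $O(\log q)$ bins. The other occupied bins number at most $q$ and carry total weight at most $1/q$. Therefore $\mathrm{Ent}\le\log\log q+O(1)$.

Given an instance, take the profile with entries $\max\{D(y_\ell),1\}$. Its total is at most $\bar H+q=(1+o(1))\bar H$. For any $\lambda'<\lambda$ and all large $q$, Theorem 1 applies with $\lambda'$, using the same policy for every instance. So the upper limit is at most $F(\lambda')$.

Conversely, let $n=\lfloor\frac12\log_2q\rfloor$. For each $u=0,\dots,n-1$, take $2^u$ entries equal to $(\bar H-q)/(n2^u)$, and set all remaining entries to $1$. For large $q$, this is a profile with $\bar H-q\le H\le\bar H$. The $n$ groups occupy separate bins, each of weight $(1-o(1))/n$. Hence $\mathrm{Ent}\ge(1-o(1))\log\log q$.

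For any $\lambda'>\lambda$, Theorem 2 now shows that the lower limit is at least $F(\lambda')$. Continuity of $F$ completes the proof. ∎

## Appendix III: Proof of Proposition 1

Here $T=\lceil8qB/\Delta^2\rceil$. Generate all the noise in advance, independently of $\Delta$. Let $\Psi_\ell(n)$ be the index of context $\ell$ after $n$ alternating replications. Fix $\theta\in(0,1/q)$.

Since $\Delta^2T$ is bounded, Kolmogorov's maximal inequality gives a constant $K$, independent of small $\Delta$, such that
$$\Psi_\ell(n)\le K\quad\text{for all $\ell$ and all }\theta T\le n\le T$$
with probability at least $1-\theta$. By the law of the iterated logarithm, the noise part of each index is almost surely unbounded in $n$. So, with probability tending to one as $\Delta\to0$, every context has $\Psi_\ell(n)>K$ for some $2n_0\le n<\theta T$.

Suppose both events hold, and consider the first context to reach $\theta T$ replications. It was sampled earlier while its index exceeded $K$, so at that moment all indices exceeded $K$. From then on, at most one index is at most $K$, because a context with such an index is always the next to be sampled.

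Once the first context reaches $\theta T$ replications, its index stays at most $K$, and it receives the entire remaining budget. The other $q-1$ contexts finish with fewer than $\theta T$ replications. For small $\Delta$, some fixed context therefore finishes with fewer than $\theta T$ replications with probability at least $(1-1/q)(1-2\theta)$.

Replace the two means of that context by their average. By (4), this changes the probability of any event determined by its first $\theta T$ replications by $O(\sqrt{qB\theta})$. With equal means, negating its noise leaves all sampling decisions unchanged and reverses its selection. Its error probability under the true means is thus at least
$$\tfrac12(1-1/q)(1-2\theta)-O(\sqrt{qB\theta}).$$
Let $\Delta\to0$ and then $\theta\to0$. ∎
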